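# How Much Can a Rating Lose? Sharp Bounds on Information Loss from Coarsening

Claude

*Autonomous unpublished manuscript*

A platform that replaces detailed reviews with ratings hears from more consumers but learns less from each. Murphy (2025) shows that the best binary rating loses a factor of at most 3.25 when tastes are generalized normal and signals are vanishingly weak. I show that the exact worst case is approximately 3.017. This bound holds at every signal strength and for every taste distribution, symmetric or not, whose score is log-concave in magnitude on each side of the mode. For weak signals I find the exact worst case for every number of rating categories; with five categories it is below 1.21. I also prove that, for weak signals, greater homogeneity of tastes raises the loss of the optimal rating, whatever the number of categories.

## 1 Introduction

Short questions get more answers. A platform choosing a review format therefore needs to know how many additional responses make up for a coarser scale. The answer depends on the distribution of consumers' tastes and on the size of the quality difference to be detected. A platform that uses one scale for many products would like a guarantee that covers all of them.

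Murphy (2025) gives such a guarantee. He measures the *learning loss* of a review system by how much more often it must be submitted to match a full report of the reviewer's signal. For taste densities proportional to $e^{-|s|^\alpha}$, in the limit where the quality difference vanishes, he bounds the loss of the best binary review by a constant close to 3.242.

This paper strengthens that result in three ways. The one-parameter family is replaced by a nonparametric class that allows arbitrary asymmetry. The weak-signal limit is removed. The constant is lowered to its exact value, approximately 3.017. For weak signals I also determine the exact worst-case loss with any number of bins.

A single benchmark drives these results. When tastes are very homogeneous, the information comes from reviewers near an edge of the distribution. After rescaling, that edge has the shape $\exp(-e^s)$. I show that every distribution in the class can be compared with a suitably shifted copy of this edge. A question about all distributions and all signal strengths then becomes an inequality between explicit functions.

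Section 2 sets out the model. Section 3 states the bounds, and Section 4 studies homogeneity. Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

The model, the notion of learning loss and the question are due to Murphy (2025). His Proposition 1(iii) is the result improved here. He proves that loss rises with $\alpha$ for the binary threshold at zero, and illustrates it numerically for optimal reviews with two and three bins. Section 4 proves it for optimal reviews with any number of bins.

The efficiency of grouped observations under weak signals is a classical subject (Cox 1957; Kassam 1977). Farias, Moisan, and Brossier (2013) and Wang, Zhu, and Xu (2018) study asymmetric one-bit thresholds under generalized normal noise. Hopenhayn and Saeedi (2019) and Bhadane and Wagner (2022) study how much surplus or variance survives a split into two categories.

Another literature allows arbitrary pairs of signal distributions. Bhatt et al. (2021) and Pensia, Jog, and Loh (2023) show that $k$ bins lose a factor of order at most $1+k^{-1}\log(1/\nu)$, where $\nu$ is the squared Hellinger distance, and that this order is attained. Kazemi, Pensia, and Jog (2025) extend this to asymmetric Hellinger divergences. These bounds diverge as signals weaken. I give a shape restriction that removes the logarithm and find the best constant under it.

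Technically, I borrow the star order and the method of counting crossings with a benchmark from reliability theory (Barlow and Proschan 1975; Shaked and Shanthikumar 2007). One step uses the device behind the monotone form of l'Hôpital's rule (Pinelis 2006). The main new ingredient is Lemma 2, which identifies the right benchmarks at positive signal strength.

## 2 Model

The state is $H$ or $L$. Reviewers observe conditionally independent signals with density $f_H(s)=f(s-\mu)$ or $f_L(s)=f(s+\mu)$, where $\mu>0$. The taste density $f=e^{-V}$ is positive and log-concave on $\mathbb R$. Write $\psi=V'$ for its score. Derivatives are taken from the right where necessary.

A review system $r$ is a measurable function of the signal. The full review $r_{\rm full}$ reports the signal itself. Let
$$\phi_\lambda(p,q)=\lambda p+(1-\lambda)q-p^\lambda q^{1-\lambda}\ge 0 .$$
If reviews have densities $p$ and $q$ in the two states, the *learning efficiency* of $r$ is
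$$\nu(\mu;r)=1-\min_{\lambda\in[0,1]}\int p^\lambda q^{1-\lambda}=\max_{\lambda\in[0,1]}\int\phi_\lambda(p,q).$$

Suppose that reviews of type $r$ are submitted with probability $p_r$, independently of signals. Consider a platform with finitely many actions, none of which is optimal in both states. If $p_r\nu(\mu;r)>p_{r'}\nu(\mu;r')$, it strictly prefers $r$ to $r'$ once there are enough reviewers (Murphy 2025, Theorem 1).

Let $\nu_k(\mu)$ be the supremum of $\nu(\mu;r)$ over systems with at most $k$ bins. By log-concavity, the bins may be taken to be intervals (Tsitsiklis 1993; Murphy 2025, Lemma 1). The *optimal learning loss* is
$$\kappa_k(f,\mu)=\frac{\nu(\mu;r_{\rm full})}{\nu_k(\mu)} .$$

**Definition 1.** The density $f$ is *regular* if it has a unique mode, normalized to $0$, and $\log|\psi|$ is concave on $(-\infty,0)$ and on $(0,\infty)$.

### 2.1 Discussion of Regularity

The normal, Laplace, logistic, hyperbolic secant, Gumbel and Huber densities are regular. So is $f_\alpha\propto e^{-|s|^\alpha}$ for every $\alpha\ge1$. The definition does not link the two sides of the mode, so any two regular halves can be joined. This covers Murphy's asymmetric family.

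Since $d\psi/dV=\psi'/\psi$, regularity says that $|\psi|$ is a concave function of $V$ on each side of the mode. In particular $|\psi|$ grows at most linearly in $V$, so the Fisher information $I=\int\psi^2f$ is finite. Some restriction beyond log-concavity of $f$ is necessary, as Remark 2 shows.

## 3 Bounding Information Loss

Let $E(t)=\int_t^\infty e^{-y}\,dy/y$. Put $R_0=0$ and, for $j\ge1$ and $k\ge2$,
$$R_j=\sup_{0<t_1<\dots<t_j<t_{j+1}=\infty}\ \sum_{i=1}^j\frac{(e^{-t_i}-e^{-t_{i+1}})^2}{E(t_i)-E(t_{i+1})},\qquad C_k=\frac{2}{\max_{0\le j\le k-1}(R_j+R_{k-1-j})}.$$
The number $R_j$ is the share of the information in one edge that $j$ thresholds retain. By Cauchy–Schwarz, it is nondecreasing in $j$ and at most $1$.

The function $te^tE(t)=\int_0^\infty \frac{t}{t+y}e^{-y}dy$ increases strictly from $0$ to $1$. Let $\xi\approx0.61006$ be the point where it equals $1/2$. Differentiation shows that $\xi$ maximizes $e^{-2t}/E(t)$. Hence
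$$R_1=2\xi e^{-\xi}\approx0.6629,\qquad C_2=\frac{2}{R_1}=\frac{e^\xi}{\xi}\approx3.0170,\qquad C_3=\frac1{R_1}\approx1.5085 .$$

### 3.1 Two and Three Bins at Every Signal Strength

**Theorem 1.** *Let $f$ be regular and let $\mu>0$.*

*(i) The optimal binary review satisfies $\kappa_2(f,\mu)\le C_2$.*

*(ii) If $f$ is symmetric, then $\kappa_3(f,\mu)\le C_3$.*

*Neither constant can be lowered, even within the family $f_\alpha$.*

**Corollary 1.** *Suppose that tastes are regular and binary reviews are submitted more than $C_2$ times as often as full reviews. Then, for every $\mu>0$, some binary review is preferred to the full review once there are enough reviewers.*

The proof splits the information into evidence for $H$ and evidence for $L$. When $f$ is symmetric, one threshold retains a share $R_1$ of either part. Three bins use both parts, while two bins use one. When $f$ is asymmetric, the optimal $\lambda$ for the full review need not be $1/2$. The proof shows that the resulting increase in the bound for one part is offset by a decrease in the bound for the other.

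### 3.2 Any Number of Bins under Scarce Information

Define
$$\kappa_k(f,0)=\frac{I}{I_k},\qquad I_k=\sup\sum_{A}\frac{\left(\int_A\psi f\right)^2}{\int_Af}, \tag{1}$$
where the supremum is over partitions of $\mathbb R$ into at most $k$ intervals $A$. For fixed thresholds, this is the formula in Murphy's Theorem 2. The next lemma records that the thresholds may be reoptimized as $\mu$ varies.

**Lemma 1.** *If $I<\infty$, then $\kappa_k(f,\mu)\to\kappa_k(f,0)$ as $\mu\to0$.*

**Theorem 2.** *For every $k\ge2$,*
$$\sup_{f\ \mathrm{regular}}\kappa_k(f,0)=\lim_{\alpha\to\infty}\kappa_k(f_\alpha,0)=C_k .$$

The thresholds $(t_1,t_2)=(0.3165,1.35)$ give $R_2>0.833$, so $C_4<1.34$ and $C_5<1.21$. With weak signals and regular tastes, a well-designed five-star scale therefore beats full reviews if it is submitted 21 percent more often.

*Remark 1.* Murphy's Proposition 1(iii) gives the bound $2e^2E(1)\approx3.242$ and states that it is attained as $\alpha\to\infty$. The bound is valid, but the limit is $C_2$. The larger number comes from fixing the threshold at $1$. His appendix already notes that the optimal threshold $\tau$ satisfies $\tau^\alpha\to\xi$.

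*Remark 2.* Log-concavity alone gives no bound. For $0<\eta<1/2$, take the symmetric density whose distribution function $F$ satisfies
$$f(F^{-1}(w))=\min\{\sqrt w,\ w/\sqrt\eta\}\qquad(w\le1/2).$$
This is a triangular density with exponential tails attached. It is log-concave because $f\circ F^{-1}$ is concave. Each term of the sum in (1) is at most $1$, because $f\circ F^{-1}$ is $\frac12$-Hölder with constant $1$. Meanwhile $I=2+\frac12\log\frac1{2\eta}$. Thus $\kappa_k(f,0)\ge I/k\to\infty$ as $\eta\to0$. As in the examples of Pensia, Jog, and Loh (2023), the information is spread evenly over many scales of signal strength.

## 4 Application: Homogeneity and Optimal Reviews

The proof of Theorem 2 suggests a nonparametric measure of homogeneity. Let $I^+=\int_0^\infty\psi^2f$. Define the *score profile* $\zeta_f:(0,1)\to(0,\infty)$ by
$$\zeta_f(w)=\psi(s)\quad\text{where}\quad\int_0^s\psi^2f=wI^+ .$$
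This is the strength of the signal at the $w$-th quantile of the information on the positive side.

**Definition 2.** Let $f$ and $g$ be symmetric and regular. Then $g$ is *more homogeneous* than $f$ if $\zeta_g/\zeta_f$ is nondecreasing.

This is the star order, applied to the information-weighted score. It formalizes Murphy's observation that reviewers with similar tastes differ greatly in how informative their signals are.

**Proposition 1.** *If $g$ is more homogeneous than $f$, then $\kappa_k(g,0)\ge\kappa_k(f,0)$ for every $k\ge2$.*

**Proposition 2.** *If $1\le\alpha<\alpha'$, then $f_{\alpha'}$ is more homogeneous than $f_\alpha$. Hence, for every $k\ge 2$, $\kappa_k(f_\alpha,0)$ is nondecreasing in $\alpha$, from $1$ at $\alpha=1$ to the limit $C_k$.*

## 5 Conclusion

With regular tastes, the best binary review loses a factor of at most $e^\xi/\xi$ at any signal strength, and no smaller factor works. The guarantee requires no knowledge of the distribution beyond its shape, although choosing the threshold does.

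For weak signals, the worst case is now known for every number of bins. I have not shown that $C_k$ remains a bound at every signal strength when $k\ge4$, or when $k=3$ and tastes are asymmetric. These cases remain open.

## References

Barlow, R. E. and F. Proschan (1975): *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Bhadane, S. and A. B. Wagner (2022): "On one-bit quantization". arXiv:2202.05292.

Bhatt, A., B. Nazer, O. Ordentlich, and Y. Polyanskiy (2021): "Information-distilling quantizers". *IEEE Transactions on Information Theory* 67. arXiv:1812.03031.

Cox, D. R. (1957): "Note on grouping". *Journal of the American Statistical Association* 52, pp. 543–547.

Farias, R. C., E. Moisan, and J.-M. Brossier (2013): "Optimal asymmetric binary quantization for estimation under symmetrically distributed noise". arXiv:1310.6938.

Hopenhayn, H. and M. Saeedi (2019): "Optimal ratings and market outcomes". NBER Working Paper 26221.

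Kassam, S. A. (1977): "Optimum quantization for signal detection". *IEEE Transactions on Communications* 25, pp. 479–484.

Kazemi, H., A. Pensia, and V. Jog (2025): "The sample complexity of distributed simple binary hypothesis testing under information constraints". arXiv:2506.13686.

Murphy, M. J. H. (2025): "Reviews or ratings: Quantifying information loss from coarsening". Working paper, University of Pennsylvania, version of April 9.

Pensia, A., V. Jog, and P.-L. Loh (2023): "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities". arXiv:2206.02765.

Pinelis, I. (2006): "On l'Hospital-type rules for monotonicity". *Journal of Inequalities in Pure and Applied Mathematics* 7.

Prékopa, A. (1973): "On logarithmic concave measures and functions". *Acta Scientiarum Mathematicarum* 34, pp. 335–343.

Shaked, M. and J. G. Shanthikumar (2007): *Stochastic Orders*. Springer.

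Tsitsiklis, J. N. (1993): "Extremal properties of likelihood-ratio quantizers". *IEEE Transactions on Communications* 41, pp. 550–558.

Wang, G., J. Zhu, and Z. Xu (2018): "Asymptotically optimal one-bit quantizer design for weak-signal detection in generalized Gaussian noise and lossy binary communication channel". arXiv:1805.03024.

## A Proofs

### A.1 Proofs for Section 3.1

Fix a regular $f$ and put $\delta=2\mu$. Translate signals so that $f_H(s)=f(s)$ and $f_L(s)=f(s+\delta)$. The log-likelihood ratio $\ell(s)=V(s+\delta)-V(s)$ is continuous and nondecreasing. Let $\bar\ell=\sup\ell$ and
$$D^+_\lambda=\int_{\ell>0}\phi_\lambda(f_H,f_L),\qquad D^-_\lambda=\int_{\ell<0}\phi_\lambda(f_L,f_H).$$
Then
$$\nu(\mu;r_{\rm full})=\max_\lambda\,(D^+_\lambda+D^-_{1-\lambda}). \tag{2}$$
Reflecting $f$ preserves regularity and exchanges $D^+$ with $D^-$.

Let $m$ be the image under $\ell$ of the measure $(f_H-f_L)\,ds$ on $\{\ell>0\}$, and let $M(l)=m((l,\infty))$. For $l>0$ and $0<\lambda<1$, put
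$$\omega(l)=\frac1{e^l-1},\qquad u_\lambda(l)=\phi_\lambda(1+\omega,\omega)=\lambda-\frac{e^{\lambda l}-1}{e^l-1}.$$
Since $f_L=\omega(\ell)(f_H-f_L)$, we have $D^+_\lambda=\int u_\lambda\,dm$. As a function of $\omega$, $u_\lambda$ is convex with slope $-\sigma_\lambda$, where
$$\sigma_\lambda(l)=\lambda e^{-(1-\lambda)l}+(1-\lambda)e^{\lambda l}-1 .$$
The function $\sigma_\lambda$ increases strictly from $0$ to $\infty$, and $\sigma_\lambda(l)\sim\lambda(1-\lambda)l^2/2$ as $l\to0$.

**Tangents.** For $\eta\in(0,1)$ and $\Lambda>0$, take the tangent to $u_\eta$, as a function of $\omega$, at $l=\Lambda$. Its positive part is
$$v_{\eta,\Lambda}(l)=\beta\,(\omega(t)-\omega(l))_+,\qquad \beta=\sigma_\eta(\Lambda),\quad\omega(t)=\omega(\Lambda)+u_\eta(\Lambda)/\beta .$$
Let $P_t$ and $Q_t$ be the probabilities of $\{\ell>t\}$ in states $H$ and $L$. A convex function lies above its tangents, so
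$$\int v_{\eta,\Lambda}\,dm=\beta\big[\omega(t)(P_t-Q_t)-Q_t\big]\le\phi_\eta(P_t,Q_t)\le\nu_2(\mu). \tag{3}$$

**Benchmarks.** For $d>0$, put $a=1/(e^d-1)$ and
$$m_d(dl)=\frac{e^{-al}-e^{-(a+1)l}}{l}\,dl,\qquad W_d(l)=m_d((l,\infty))=\int_a^{a+1}e^{-xl}\,\frac{dx}x .$$
These are the analogues of $m$ and $M$ for the function $\exp(-e^s)$ and the shift $d$. Note that $d-l\le W_d(l)\le d$.

**Lemma 2.** *On $(0,\bar\ell)$, the ratio $M/W_d$ is strictly increasing, then constant, then strictly decreasing, where any phase may be empty. Moreover, there is $l_0<\infty$ such that $M/W_d$ is nonincreasing on $[l_0,\infty)$ for all large $d$.*

*Proof.* Work on the half-line $\{\ell>0\}$, where $s+\delta>0$. I first establish two monotonicity properties.

First, $\ell'/\ell$ is nonincreasing. Write $\ell=\ell_+-\ell_-$, where $\ell_\pm(s)=\int_s^{s+\delta}\psi_\pm$ and $\psi_\pm$ are the positive and negative parts of $\psi$. The function $\ell_+$ is nondecreasing. It is also log-concave, since convolution preserves log-concavity (Prékopa 1973). The function $\ell_-$ has derivative $-\psi_-(s)$. Therefore
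$$\frac{\ell'}{\ell}=\frac{\ell_+'/\ell_++\psi_-/\ell_+}{1-\ell_-/\ell_+}.$$
The numerator is nonnegative and nonincreasing. The denominator is positive and nondecreasing. This proves the claim. It follows that $\ell'>0$ on an initial open interval $S$ of the half-line, which $\ell$ maps onto $(0,\bar\ell)$.

Second, $b=\psi/\ell'$ is nondecreasing on $S$. Indeed, $b$ is an increasing function of $\psi(s)/\psi(s+\delta)$. For $s<0$, this ratio is negative and its magnitude is nonincreasing. For $s\ge0$, it is nonnegative and nondecreasing by regularity.

On $S$, let $\tilde M=M\circ\ell=\int_s^{s+\delta}f$ and $\tilde W=W_d\circ\ell$. Both are locally Lipschitz, and
$$\tilde M'=-f\,(1-e^{-\ell})=\rho\,\tilde W',\qquad \rho=fe^{a\ell}\,\frac{\ell}{\ell'} .$$
Since $\tilde W'<0$, the derivative of $\tilde M/\tilde W$ has the sign of $Z=\tilde M-\rho\tilde W$.

Consider the initial part of $S$ where $b\le a$. There $(\log (fe^{a\ell}))'=(a-b)\ell'\ge0$, so $\rho$ is nondecreasing. For $s<s'$ in this part,
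$$Z(s')-Z(s)=\int_s^{s'}(\rho-\rho(s))\,\tilde W'-(\rho(s')-\rho(s))\,\tilde W(s')\le0 .$$

Now take $s$ with $b(s)>a$, so that $s\ge0$. On $[s,s+\delta]$, use the variable $x=V-V(s)\in[0,\ell]$. Since $\psi$ is concave in $V$, it lies above its chord:
$$\psi\ge\ell'\,(b+x/\ell)>\ell'\,(a+x/\ell),$$
where $\ell,\ell',b$ are evaluated at $s$. Hence
$$\tilde M(s)=f(s)\int_0^\ell\frac{e^{-x}}{\psi}\,dx<\frac{f(s)}{\ell'}\int_0^\ell\frac{e^{-x}}{a+x/\ell}\,dx=\rho(s)\tilde W(s).$$

Thus $Z$ is nonincreasing while $b\le a$ and negative afterwards, which proves the first assertion. For the second, take $l_0=\bar\ell$ if this is finite. Otherwise take $l_0=\ell(1)$, noting that $a<b(1)$ for large $d$. □

The next lemma transfers inequalities from the benchmarks to $f$.

**Lemma 3.** *Fix $\lambda\in(0,1)$ and $\gamma>0$. For $d>0$, let $v_d=\beta_d(\omega(t_d)-\omega)_+$, where $\beta_d,t_d>0$ are continuous in $d$. Define $t_d'$ by $\gamma\sigma_\lambda(t_d')=\beta_d$. Suppose that:*

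*(a) $\int v_d\,dm_d\ge\gamma\int u_\lambda\,dm_d$ for every $d$;*

*(b) as $d\to0$, $t_d/d$ and $t'_d/d$ have distinct finite limits;*

*(c) as $d\to\infty$, either $t_d\to\infty$, or $t_d$ and $t_d'$ have distinct finite limits.*

*Then $\int v_d\,dm\ge\gamma D^+_\lambda$ for some $d$.*

*Proof.* The derivative of $v_d-\gamma u_\lambda$ is
$$h_d(l)=|\omega'(l)|\,\big(\beta_d\mathbb 1\{l>t_d\}-\gamma\sigma_\lambda(l)\big).$$
Both $v_d$ and $u_\lambda$ vanish at $0$. By Fubini's theorem, $\int(v_d-\gamma u_\lambda)\,dm=\int h_dM$, and (a) says that $\int h_dW_d\ge0$. This forces $t_d<t_d'$. So $h_d$ is positive on $(t_d,t_d')$ and nonpositive elsewhere.

Put $g_d=M/W_d$. As $d\to0$, we have $ad\to1$. By (b), the ratio $W_d(t_d')/W_d(t_d)\le e^{-a(t_d'-t_d)}$ stays bounded away from $1$, while $M(t_d')/M(t_d)\to1$. Hence $g_d(t_d')>g_d(t_d)$ for all small $d$.

On the other hand, $g_d(t_d')\le g_d(t_d)$ for some $d$. If $t_d\to\infty$, this follows from Lemma 2. In the other case of (c), $W_d(t_d')/W_d(t_d)\to1$ as $d\to\infty$. Since $M$ is strictly decreasing on $[0,\bar\ell)$, either $M(t'_d)=0$ for some $d$, or $\limsup M(t_d')/M(t_d)<1$. Either suffices.

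Now let $d>0$ be the infimum of the values with $g_d(t_d')\le g_d(t_d)$, and put $A=g_d(t_d)$. Approaching $d$ from below shows that $t_d'\le\bar\ell$. If $t_d'<\bar\ell$, continuity gives $g_d(t_d')=A$. If $t_d'=\bar\ell$, then $g_d(t_d'-)\ge A$ and $g_d$ vanishes beyond $t_d'$. In both cases, Lemma 2 gives $g_d\ge A$ on $(t_d,t_d')$ and $g_d\le A$ elsewhere. Therefore
$$\int h_dM\ge A\int h_dW_d\ge0 .\qquad\square$$

It remains to verify the hypotheses of Lemma 3 for two choices of tangent. I use the standard identity
$$E(y)=-\gamma_E-\log y+\int_0^y\frac{1-e^{-x}}x\,dx,\qquad \gamma_E=0.57721\ldots$$
It gives $E(0.61)=0.44535\ldots$ and $E(0.611)=0.44446\ldots$, so $0.61<\xi<0.611$. It also gives $E(y)\ge\log(1/y)-0.58$ and $E(0.01)<4.05$.

**Lemma 4.** *Let $\lambda=(1+\epsilon)/2$ with $0\le\epsilon<1$. Then $R_1D^+_\lambda\le(1+\epsilon^2)\,\nu_2(\mu)$.*

*Proof.* I apply Lemma 3 and (3) with $\gamma=R_1/(1+\epsilon^2)$ and $v_d=v_{\eta,\Lambda}$, where
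$$\Lambda=2\xi d,\qquad e^{\eta\Lambda}=\frac{e^\Lambda-1}\Lambda .$$
For this $\eta$,
$$u_\eta(\Lambda)=\frac{K(\Lambda/2)}\Lambda,\qquad K(y)=\log\frac{\sinh y}y+y\coth y-1 .$$

As $d\to0$, we have $\eta\to\frac12$, $\beta_d\sim\Lambda^2/8$, $t_d\sim\Lambda/2$ and $t_d'\sim\Lambda/\sqrt{\gamma(1-\epsilon^2)}$. This gives (b). As $d\to\infty$, we have $(1-\eta)\Lambda\to\infty$, so $\beta_d\ge(1-\eta)e^{\eta\Lambda}-1\to\infty$. Since $u_\eta\le1$, it follows that $t_d\to\infty$, which gives (c). The rest of the proof establishes (a).

*Step 1: A pointwise inequality.* I claim that
$$\frac{e^{-y}}{2\xi E(y)}+e^{\xi-y}\ge2\qquad(y\ge0.01). \tag{4}$$
Since $e^\xi<2$, this is equivalent to $\Delta(y)\ge0$, where
$$\Delta(y)=\frac1{2\xi(2e^y-e^\xi)}-E(y).$$
We have $\Delta(\xi)=\Delta(\infty)=0$ and $\Delta(0.01)>4.5-4.05>0$.

The derivative $\Delta'$ has the sign of $\chi(y)=2-e^{\xi-y}-\sqrt{y/\xi}$. In turn, $\chi'$ has the sign of $2\sqrt{\xi y}\,e^{\xi-y}-1$. This is negative, then positive, then negative, and it is positive at $\xi$. Since $\chi(\xi)=0$, the function $\chi$ changes sign at most once on each of $(0,\xi)$ and $(\xi,\infty)$, and only from positive to negative. So on each of $[0.01,\xi]$ and $[\xi,\infty]$, the minimum of $\Delta$ is at an endpoint. This proves (4).

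*Step 2: A good bin for the benchmark.* Put $y_2=e^dy_1$, $P=E(y_1)$ and $Q=E(y_2)$. The ratio $(P-Q)/d$ is the average of $e^{-y}$ over $[y_1,y_2]$ with respect to $dy/y$. We can therefore choose $y_1$ so that $P-Q=e^{-\xi}d$, and then $y_1<\xi<y_2$. I claim that
$$\log(P/Q)\ge2\xi d=\Lambda. \tag{5}$$

If $y_1\ge0.01$, integrate (4) over $[y_1,y_2]$ against $dy/y$. This gives $\log(P/Q)/(2\xi)+d\ge2d$, which is (5).

If $y_1<0.01$, then $P>4$ and $Q<0.45$, so $d>6.5$. Moreover,
$$\log y_2\ge d-P-0.58=(1-e^{-\xi})d-Q-0.58\ge0.456\,d-1.03 .$$
Using $Q\le e^{-y_2}/y_2$ and $y_2\ge e\log y_2$,
$$\log(P/Q)\ge1+3.7\log y_2\ge1.68\,d-2.82\ge1.23\,d,$$
which again gives (5).

The bin $\{l>y_1/a\}$ has $m_d$-mass $P-Q$. The average of $\omega$ on it is $Q/(P-Q)$, which is at most $\omega(\Lambda)$ by (5). Integrating the tangent over this bin gives
$$\int v_d\,dm_d\ge(P-Q)\,u_\eta(\Lambda)=R_1\frac{K(cz)}{c^2},\qquad c=2\xi,\quad z=\frac d2 . \tag{6}$$

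*Step 3: Comparison with the full signal.* Frullani's integral gives
$$\int u_\lambda\,dm_d=\lambda d+\log(1-\lambda+\lambda e^{-d}).$$
Its derivative in $z$ is $(1-\epsilon^2)/(\coth z-\epsilon)$. This integral and the right side of (6) both vanish at $z=0$. So (a) follows if
$$\frac{K'(cz)}c\ge\frac{1-\epsilon^2}{(1+\epsilon^2)(\coth z-\epsilon)}\qquad(z>0). \tag{7}$$

We have
$$K'(y)=\frac{y\sinh2y-\sinh^2y-y^2}{y\sinh^2y},\qquad K''(y)=\frac1{y^2}+\frac{2y\coth y-3}{\sinh^2y}>0 .$$
Expanding in power series,
$$(9+y^2)(y\sinh2y-\sinh^2y-y^2)-9y^2\sinh^2y=\sum_{n\ge4}\frac{(2n-1)(n-3)^2}{2}\,\frac{(2y)^{2n}}{(2n)!}\ge0 .$$
Thus $K'(y)\ge y/(1+y^2/9)$. Since $c^2<3/2$,
$$K'(cz)/c\ge(1/z+z/6)^{-1}. \tag{8}$$

For $z\ge\sqrt6$, monotonicity of $K'$ and (8) show that the left side of (7) is at least $\sqrt6/2$. The right side is at most $(1+\epsilon)/(1+\epsilon^2)\le(1+\sqrt2)/2<\sqrt6/2$. So (7) holds there.

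For $z\le\sqrt6$, put $B(z)=\coth z-1/z-z/6$. Since $\coth z\ge1$,
$$\frac{1+\epsilon^2}{1-\epsilon^2}(\coth z-\epsilon)\ge\coth z-\epsilon+\frac{2\epsilon^2\coth z}{1+\epsilon}.$$
By (8), it suffices that this last expression be at least $\coth z-B$. Equivalently,
$$(2\coth z-1)\epsilon^2-(1-B)\epsilon+B\ge0 .$$
The discriminant of this quadratic is $1-T$, where
$$T=B\left(7B+\frac8z+\frac{4z}3-2\right).$$

The function $B$ is concave, by the standard inequality $(\sinh z/z)^3\ge\cosh z$. Also $B(0+)=0$, and
$$B(1)=0.1463\ldots>\tfrac17,\qquad B(\tfrac32)=0.1881\ldots>\tfrac3{16},\qquad B(\sqrt6)=0.1985\ldots>\tfrac3{16}.$$
Since $8/z+4z/3>6.5$, the quantity $T$ is increasing in $B\ge0$. Three ranges remain.

- On $(0,1]$, $B\ge z/7$, so $T\ge(8-2z+\frac43z^2)/7>1$.
- On $[1,\frac32]$, $B\ge z/8$, so $T\ge1+\frac z8(\frac{53}{24}z-2)>1$.
- On $[\frac32,\sqrt6]$, $B\ge\frac3{16}$, so $T\ge\frac3{16}(\frac{21}{16}+\frac92)>1$.

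The discriminant is negative throughout, which proves (7). □

**Lemma 5.** *There is $t>0$ such that $\phi_{1/2}(P_t,Q_t)\ge R_1D^+_{1/2}$.*

*Proof.* Let $\theta=1/(2a+1)=\tanh(d/2)$ and $\Lambda=4\xi\theta$. Apply Lemma 3 and (3) with $\lambda=\frac12$, $\gamma=R_1$ and $v_d=v_{1/2,\Lambda}$. Here $t_d=\Lambda/2$ and $R_1(\cosh(t_d'/2)-1)=\cosh(\Lambda/2)-1$, so (b) and (c) hold.

For (a), substitute $l=2\theta y$ and put $\varepsilon(y)=\min\{y,|y-2\xi|\}$. Direct calculation gives
$$u_{1/2}\,dm_d=(\cosh(\theta y)-1)\frac{e^{-y}}y\,dy,\qquad(u_{1/2}-v_d)\,dm_d=(\cosh(\theta\varepsilon(y))-1)\frac{e^{-y}}y\,dy .$$
Comparing power series in $\theta$, it suffices to show that
$$\int_0^\infty\varepsilon(y)^{2n}\frac{e^{-y}}y\,dy\le(1-R_1)(2n-1)!\qquad(n\ge1).$$

For $n=1$, the integral equals $1-4\xi e^{-\xi}+4\xi^2E(\xi)=1-R_1$.

For $n\ge2$, the range $y\le2\xi$ contributes at most $\xi^2(1-R_1)$, because $\varepsilon\le\xi<1$ there. The range $y>2\xi$ contributes at most $e^{-2\xi}(2n-1)!$. Since $(2n-1)!\ge6$, it is enough that $e^{-2\xi}\le(1-R_1)(1-\xi^2/6)$. The left side is below $0.296$, and the right side exceeds $0.335\times0.937>0.31$. □

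*Proof of Theorem 1.* (i) Let $\lambda\in(0,1)$ attain the maximum in (2). After reflecting $f$ if necessary, $\lambda=(1+\epsilon)/2$ with $\epsilon\ge0$. For $x\ge1$, the identity
$$\frac{\phi_\lambda(x,1)}{\lambda(1-\lambda)}=\int_1^x(x-y)\,y^{\lambda-2}\,dy$$
shows that the left side is nondecreasing in $\lambda$. Hence $D^-_{1-\lambda}\le(1-\epsilon^2)D^-_{1/2}$. Apply Lemma 4 to $f$ at $\lambda$, and to its reflection at $1/2$:
$$R_1\,\nu(\mu;r_{\rm full})\le(1+\epsilon^2)\nu_2(\mu)+(1-\epsilon^2)\nu_2(\mu)=2\nu_2(\mu).$$

(ii) If $f$ is symmetric, the expression maximized in (2) is concave in $\lambda$ and symmetric about $1/2$. So $\nu(\mu;r_{\rm full})=2D^+_{1/2}$. Take $t$ from Lemma 5 and use the bins $\{\ell>t\}$, $\{\ell<-t\}$ and $\{|\ell|\le t\}$. Then
$$\nu_3(\mu)\ge2\phi_{1/2}(P_t,Q_t)\ge R_1\nu(\mu;r_{\rm full}).$$

Sharpness follows from Lemma 1 and Theorem 2, whose proofs do not use Theorem 1. □

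### A.2 Proofs for Section 3.2

*Proof of Lemma 1.* The function $\sqrt f$ has derivative $-\psi\sqrt f/2\in L^2$. Therefore
$$(\sqrt{f_H}-\sqrt{f_L})/\mu\to\psi\sqrt f\ \text{ in }L^2,\qquad (f_H-f_L)/\mu\to2\psi f\ \text{ in }L^1 .$$
The ratio $\phi_\lambda(p,q)/(\sqrt p-\sqrt q)^2$ lies in $[0,1]$. As $p/q\to1$, it tends to $2\lambda(1-\lambda)$ uniformly in $\lambda$. It follows that $\nu(\mu;r_{\rm full})/\mu^2\to I/2$.

Now take $\mu\to0$ along a sequence, together with interval partitions whose thresholds converge in $[-\infty,\infty]$. If a bin has a nondegenerate limit, its value of $\phi_\lambda/\mu^2$ tends to $2\lambda(1-\lambda)$ times the corresponding term of (1), uniformly in $\lambda$. If a bin $A$ degenerates, its value of $\phi_\lambda$ is at most $\int_A(\sqrt{f_H}-\sqrt{f_L})^2=o(\mu^2)$. Applying this to fixed partitions, and to convergent subsequences of nearly optimal ones, gives $\nu_k(\mu)/\mu^2\to I_k/2$. □

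For a positive, continuous, nondecreasing function $\zeta$ and an interval $U\subset(0,1)$ with $\int_U\zeta^{-2}<\infty$, define
$$J_\zeta(U)=\frac{(\int_U\zeta^{-1})^2}{\int_U\zeta^{-2}}=|U|-\min_c\int_U\left(1-\frac c\zeta\right)^2 .$$
By a change of variables, a bin in $(0,\infty)$ whose information quantiles form $U$ contributes $I^+J_{\zeta_f}(U)$ to the sum in (1).

Let $G(y)=\int_0^yxe^{-x}dx$ and $\zeta_\infty=G^{-1}$. The terms in the definition of $R_j$ are the values of $J_{\zeta_\infty}$ on the intervals $(G(t_i),G(t_{i+1}))$.

**Lemma 6.** *If $\zeta_2/\zeta_1$ is nondecreasing, then $J_{\zeta_1}(U)\ge J_{\zeta_2}(U)$.*

*Proof.* The minimizing $c$ for $\zeta_2$ is a weighted average of $\zeta_2$ over $U$. So it equals $\zeta_2(w)$ for some $w\in U$. For every $w'\in U$, the ratio $\zeta_1(w)/\zeta_1(w')$ lies between $1$ and $\zeta_2(w)/\zeta_2(w')$. Using $c=\zeta_1(w)$ for $\zeta_1$ proves the claim. □

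**Lemma 7.** *If $f$ is regular, then $\zeta_\infty/\zeta_f$ is nondecreasing.*

*Proof.* Define $y=y(s)$ by $I^+G(y)=\int_0^s\psi^2f$. Fix $s>0$ and put $\eta=\psi'(s)/\psi(s)\ge0$. We must show that $y'/y\ge\eta$, that is,
$$\psi(s)^2f(s)\ge\eta\,I^+y^2e^{-y}. \tag{9}$$
This is immediate if $\eta=0$, so suppose $\eta>0$.

Put $x_0=\psi(s)/\eta$, and use the variable $x=x_0+V-V(s)$ on the positive half-line. Since $\psi$ is concave in $V$, it lies below its tangent, so $0<\psi\le\eta x$. Consequently
$$\psi^2f\,ds=\psi e^{-V}dV\le A\,xe^{-x}dx,\qquad A=\eta f(s)e^{x_0}.$$
Integrating on either side of $s$ gives
$$I^+G(y)\le A\,G(x_0),\qquad I^+(1-G(y))\le A\,(1-G(x_0)).$$

Now
$$\frac{G(y)}{y^2e^{-y}}=\int_0^1te^{y(1-t)}dt\quad\text{is increasing, and}\quad\frac{1-G(y)}{y^2e^{-y}}=\frac{1+y}{y^2}\quad\text{is decreasing.}$$
Use the first inequality if $y\ge x_0$ and the second otherwise. In both cases,
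$$I^+y^2e^{-y}\le Ax_0^2e^{-x_0}=\psi(s)^2f(s)/\eta,$$
which is (9). □

*Proof of Theorem 2.* Let $f$ be regular and put $I^-=I-I^+$. Place $j$ thresholds to the right of the mode and $k-1-j$ to the left, and ignore the central bin. Lemmas 6 and 7, applied to $f$ and its reflection, give
$$I_k\ge R_jI^++R_{k-1-j}I^- .$$
Average this with the same inequality for $k-1-j$ in place of $j$, and maximize over $j$. The result is $\kappa_k(f,0)\le C_k$.

For $f_\alpha$, use the variable $y=\operatorname{sgn}(s)|s|^\alpha$. The share of $I$ retained by a bin $(y,y')$ is
$$\frac{1}{2\Gamma(2-1/\alpha)}\cdot\frac{(e^{-|y|}-e^{-|y'|})^2}{\int_y^{y'}|x|^{1/\alpha-1}e^{-|x|}dx}.$$
Let $\alpha\to\infty$, so that the first factor tends to $1/2$. Take nearly optimal partitions, and pass to a subsequence on which the thresholds converge in $[-\infty,\infty]$. There are three kinds of bin.

- If the limit is degenerate, the second factor tends to $0$. By Cauchy–Schwarz, it is at most $\int_y^{y'}(1+|x|)e^{-|x|}dx$.
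- If the limit is nondegenerate and its closure contains $0$, the denominator diverges by Fatou's lemma. The second factor again tends to $0$.
- Otherwise, the second factor converges to a term of the form appearing in $R_j$.

The limiting total share is thus at most $(R_j+R_{j'})/2$, where $j$ and $j'$ count the distinct finite positive and negative limiting thresholds. Since $j+j'\le k-1$, this is at most $1/C_k$. Hence $\liminf_{\alpha\to\infty}\kappa_k(f_\alpha,0)\ge C_k$. □

### A.3 Proofs for Section 4

*Proof of Proposition 1.* Given a partition for $g$, place the thresholds for $f$ on the same sides of the mode and at the same information quantiles. By Lemma 6, each bin lying on one side retains at least as large a share of the information under $f$ as under $g$.

At most one bin straddles the mode. Suppose it extends to quantile $w$ on one side and to $w'\ge w$ on the other. If $w'=w$, it retains nothing under either density. Otherwise, by symmetry, its share is
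$$\frac12J_\zeta((w,w'))\left(1+2\,\frac{\int_0^w\zeta^{-2}}{\int_w^{w'}\zeta^{-2}}\right)^{-1}.$$
Lemma 6 compares the factor $J_\zeta$. The ratio of integrals is at least as large for $\zeta_g$ as for $\zeta_f$, because $\zeta_g^{-2}/\zeta_f^{-2}$ is nonincreasing. So this bin also retains at least as large a share under $f$. Summing over bins and taking suprema completes the proof. □

*Proof of Proposition 2.* For $\alpha=1$, the profile is constant and a threshold at zero retains all the information. Now let $1<\alpha<\alpha'$, and put $b=1-1/\alpha$ and $b'=1-1/\alpha'$.

Under the measure $\psi^2f_\alpha/I^+$ on $(0,\infty)$, the variable $s^\alpha$ has the Gamma distribution with shape $1+b$. Hence every translate of $\log\psi$ has density proportional to
$$\exp\left\{(1+1/b)x-Ae^{x/b}\right\}$$
for some $A>0$. The same holds for $\alpha'$, with constants $b'$ and $A'$. Fix $w\in(0,1)$, and translate the two variables so that their $w$-quantiles coincide.

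The logarithm of the ratio of the first density to the second has derivative
$$\frac1b-\frac1{b'}+\frac{A'}{b'}e^{x/b'}-\frac Abe^{x/b}.$$
After multiplication by $e^{-x/b}$, this decreases strictly from $+\infty$ to a negative limit. So the density ratio rises and then falls, and it tends to $0$ at both ends.

The difference of the two distribution functions therefore falls, rises and falls, starting and ending at $0$. Its only finite zero lies in the rising phase. At the common $w$-quantile, the first density is thus the larger. The derivative of a quantile function is the reciprocal of the density, so
$$(\log\zeta_{f_\alpha})'(w)\le(\log\zeta_{f_{\alpha'}})'(w).$$
Since $w$ was arbitrary, $f_{\alpha'}$ is more homogeneous than $f_\alpha$. The remaining claims follow from Proposition 1 and Theorem 2. □
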